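\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\algname}[1]{\textsf{#1}}

\title{\textbf{A Short Convergence Proof for}\\ \textbf{Aggregated Heavy-Ball Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated Heavy-Ball method (\algname{AggHB}) moves along an average of several momentum vectors. Danilova (2022) \cite{danilova} established its convergence rates for smooth convex and strongly convex objectives and, by a separate argument, for non-convex ones. Much of that analysis goes into bounding the squared distance between the iterates and a virtual sequence. We choose a different virtual sequence, adapted to the desired contraction factor, and this squared distance never appears. What remains is one lemma, proved by a descent step and the Cauchy--Schwarz inequality. Applied to the squared distance to a minimizer, the lemma gives the main theorem of \cite{danilova} on its whole parameter range, with constant $9/4$ in place of $4$. Applied to the objective, it gives the non-convex theorem.
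\end{abstract}

\section{Introduction}

Polyak's Heavy-Ball method (\algname{HB}) \cite{polyak} steps along a geometrically discounted sum of past gradients. To damp its oscillations, Lucas et al.\ (2019) \cite{lucas} suggested keeping $m$ such sums with different discount factors and averaging them. The resulting method, \algname{AggHB}, was analyzed for general smooth objectives by Danilova (2022) \cite{danilova}. The main result there, \cite[Theorem~2.5]{danilova}, gives an $\mathcal{O}(1/K)$ rate for convex objectives and a linear rate for strongly convex ones. This note gives a simpler proof of it.

\subsection{Motivational Example}

Consider gradient descent $x_{k+1}=x_k-\gamma g_k$, where $g_k=\nabla f(x_k)$ and $f$ is strongly convex with minimizer $x_*$. To prove convergence at rate $\rho^k$, one can take $\varphi(x)=\frac12\|x-x_*\|^2$ and write
\[
\varphi(x_{k+1})=\rho\varphi(x_k)+(1-\rho)\varphi(x_k)-\gamma\langle x_k-x_*,g_k\rangle+\frac{\gamma^2}{2}\|g_k\|^2 .
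\]
The first term telescopes under geometric weights. Strong convexity absorbs the second, because it is evaluated at the point where the gradient was computed.

For momentum methods one usually repeats this computation for virtual iterates satisfying $\widetilde x_{k+1}=\widetilde x_k-Fg_k$ with an effective stepsize $F$. The second term then becomes $(1-\rho)\varphi(\widetilde x_k)$. Moving it back to $x_k$ costs a multiple of $\|x_k-\widetilde x_k\|^2$, which needs its own estimate.

Suppose instead that a virtual sequence $y_k$ takes its gradient step from $\rho y_k+(1-\rho)x_k$. Convexity bounds $\varphi$ at this point by $\rho\varphi(y_k)+(1-\rho)\varphi(x_k)$, and both terms are already where we need them. We show that \algname{AggHB} admits such a sequence in closed form.

\subsection{Our Contributions}

\begin{itemize}
\item[$\diamond$] \textbf{Main theorem without a deviation lemma.} The proof in \cite{danilova} transfers strong convexity to $\widetilde x_k$ and splits a cross term by the Fenchel--Young inequality (Lemma~2.3 there). It then bounds the accumulated errors $\|x_k-\widetilde x_k\|^2$ (Lemma~2.4 there, the longest step). Our proof does not create these errors. The memory of the method enters through a single number $T$, and the stepsize conditions reduce to a scalar estimate of $T$ (see Theorem~\ref{thm:cvx}).

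\item[$\diamond$] \textbf{One argument for all three cases.} The non-convex result, which has its own proof in \cite{danilova}, is another substitution into the same Lemma~\ref{lem:key} (see Theorem~\ref{thm:noncvx}).
\end{itemize}

\subsection{Technical Preliminaries}

All norms are Euclidean. A differentiable function $\varphi:\R^n\to\R$ is $M$-smooth if $\nabla\varphi$ is $M$-Lipschitz. Such a function satisfies the descent inequality \cite{nesterov}
\begin{equation}\label{eq:descent}
\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac M2\|y-x\|^2\qquad\text{for all }x,y\in\R^n.
\end{equation}
The objective $f$ is $L$-smooth with $f_{\inf}=\inf f>-\infty$. Taking $\varphi=f$ and $y=x-\nabla f(x)/L$ in \eqref{eq:descent} gives
\begin{equation}\label{eq:grad}
\|\nabla f(x)\|^2\le 2L\,(f(x)-f_{\inf}).
\end{equation}
When $f$ is $\mu$-strongly convex ($\mu=0$ means convex), we assume that it has a minimizer $x_*$. By the definition of strong convexity,
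\begin{equation}\label{eq:sc}
\langle\nabla f(x),x-x_*\rangle-\frac\mu2\|x-x_*\|^2\ge f(x)-f(x_*).
\end{equation}
We write $R_0=\|x_0-x_*\|$ and $\Delta_0=f(x_0)-f_{\inf}$.

\subsection{Related Work}

\paragraph{Virtual iterates.} Ghadimi et al.\ (2015) \cite{ghadimi} and Yang et al.\ (2016) \cite{yang} analyze \algname{HB} through an auxiliary sequence that takes plain gradient steps. Wang and Yurtsever (2026) \cite{wang} do so for a wider family of methods with one momentum vector. The general technique is known as perturbed iterate analysis \cite{mania}, and the division into a descent lemma and a deviation lemma is also used for error feedback \cite{stich}. We borrow the idea of a virtual sequence from these works, and for $\rho=1$ our sequence is the one in \cite{danilova}. For $\rho<1$ its recursion has the same form as the update of the centers of Nesterov's estimating functions \cite[Section~2.2]{nesterov}. Rescaling a linear filter geometrically to obtain a linear rate is familiar from control-theoretic analyses such as \cite{lessard}.

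\paragraph{Methods with several momentum vectors.} The theory in \cite{lucas} covers quadratics and online problems with bounded gradients. Xu et al.\ (2026) \cite[Theorem~1 and Appendix~C.5]{xu} prove an $\mathcal{O}(1/\sqrt K)$ rate for stochastic convex problems and a class of gradient memories that includes that of \algname{AggHB}. That theorem does not give a linear rate or a non-convex guarantee. Romano et al.\ (2026) \cite{romano} study general memories in online learning, with the goal of making the average gradient vanish. The combination of total weight and tail sums in their conditions is essentially our $T/2$ at $\rho=1$. We know of no proof of the full statement of \cite[Theorem~2.5]{danilova} other than the original one.

\section{Analysis of Aggregated Heavy-Ball Method}\label{sec:analysis}

Fix stepsizes $\gamma_i>0$ and momentum parameters $\beta_i\in[0,1)$ for $i=1,\dots,m$. Starting from $x_0$ and $V_{-1}^{(i)}=0$, which is the initialization used in the proofs of \cite{danilova}, \algname{AggHB} computes for $k\ge0$
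\[
g_k=\nabla f(x_k),\qquad V_k^{(i)}=\beta_iV_{k-1}^{(i)}+g_k,\qquad x_{k+1}=x_k-\frac1m\sum_{i=1}^m\gamma_iV_k^{(i)}.
\]
Equivalently, with the convention $0^0=1$,
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\sum_{j=0}^kh_jg_{k-j},\qquad h_j=\frac1m\sum_{i=1}^m\gamma_i\beta_i^j .
\end{equation}
The results are expressed through
\[
\beta=\max_i\beta_i,\qquad F=\frac1m\sum_{i=1}^m\frac{\gamma_i}{1-\beta_i},\qquad S=\frac1m\sum_{i=1}^m\frac{\gamma_i}{(1-\beta_i)^2}.
\]

Given a horizon $K\ge0$ and a contraction factor $\rho\in(\beta,1]$, put
\begin{equation}\label{eq:const}
w_k=\rho^{-(k+1)},\qquad c_j=\frac1m\sum_{i=1}^m\frac{\gamma_i\beta_i^j}{1-\beta_i/\rho},\qquad T=c_0+2\sum_{j=1}^Kc_j\rho^{-j/2}.
\end{equation}
Our virtual iterates are $y_0=x_0$ and, for $k\ge0$,
\begin{equation}\label{eq:virtual}
z_k=x_k-\sum_{j=1}^kc_jg_{k-j},\qquad y_{k+1}=z_k-c_0g_k .
\end{equation}
The coefficients are chosen so that $\rho(c_j-h_j)=c_{j+1}$. Hence \eqref{eq:method} and \eqref{eq:virtual} give
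\[
\rho(x_{k+1}-y_{k+1})=\rho\sum_{j=0}^k(c_j-h_j)g_{k-j}=\sum_{j=0}^kc_{j+1}g_{k-j}=x_{k+1}-z_{k+1}.
\]
Together with $z_0=y_0=x_0$, this is the property we were looking for:
\begin{equation}\label{eq:comb}
z_k=\rho y_k+(1-\rho)x_k\qquad\text{for all }k\ge0.
\end{equation}
It leads to the only lemma of this note.\footnote{The proofs of all numbered statements are in Appendix~\ref{app:proofs}.}

\begin{lemma}\label{lem:key}
Let $\varphi:\R^n\to[0,\infty)$ be $M$-smooth. If $\varphi$ is convex or $\rho=1$, then
\begin{equation}\label{eq:key}
\sum_{k=0}^Kw_k\left(\langle\nabla\varphi(x_k),g_k\rangle-\frac{1-\rho}{c_0}\,\varphi(x_k)-\frac{MT}{2}\|g_k\|^2\right)\le\frac{\varphi(x_0)}{c_0}.
\end{equation}
\end{lemma}

\subsection{Non-Convex Case}

The choice $\varphi=f-f_{\inf}$, $\rho=1$ gives the following bound.

\begin{theorem}\label{thm:noncvx}
Let $f$ be $L$-smooth and bounded below, and let $LS<1$. Then for every $K\ge0$
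\begin{equation}\label{eq:noncvx}
\sum_{k=0}^K\|\nabla f(x_k)\|^2\le\frac{\Delta_0}{F(1-LS)}.
\end{equation}
\end{theorem}

In the notation of \cite{danilova}, it has the following consequence.

\begin{corollary}\label{cor:noncvx}
Let $f$ be $L$-smooth and bounded below, and set
\[
A=\frac1m\sum_{i=1}^m\frac{\beta_i\gamma_i}{1-\beta_i},\qquad C=mS,\qquad D=\max_i\frac{\gamma_i}{1-\beta_i},\qquad E=\sum_{i=1}^m\frac1{1-\beta_i}.
\]
If $A>0$ and $\eta=1-CDEL^2/m^2-LA>0$, then for every $K\ge1$
\[
\min_{1\le k\le K}\|\nabla f(x_k)\|^2\le\frac{2\Delta_0}{KA\eta}.
\]
\end{corollary}

This is \cite[Theorem~2.1]{danilova}, with its hypothesis read as in Appendix~A.2 of that paper. The printed hypothesis has $2m^2$ in place of $m^2$, which must be a misprint. It admits $m=1$, $\beta_1=1/2$, $\gamma_1=1/(4L)$, for which $\eta=-1/4$ and the claimed upper bound is negative whenever $\Delta_0>0$.

\subsection{Convex and Strongly-Convex Cases}

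The choice $\varphi=\frac12\|\cdot-x_*\|^2$, $\rho=1-\mu F/2$ gives the main theorem.

\begin{theorem}\label{thm:cvx}
Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and let $K\ge0$. Suppose that
\begin{equation}\label{eq:cond}
\mu F\le\frac{1-\beta}{2},\qquad F\le\frac1{4L},\qquad BF\le\frac{1-\beta}{48L^2},\qquad\text{where } B=\frac1m\sum_{i=1}^m\frac{\beta_i\gamma_i(1-\beta_i^{K+1})}{(1-\beta_i)^2}.
\end{equation}
Let $w_k=(1-\mu F/2)^{-(k+1)}$, $W_K=\sum_{k=0}^Kw_k$ and $\overline x_K=\frac1{W_K}\sum_{k=0}^Kw_kx_k$. Then
\begin{equation}\label{eq:main}
f(\overline x_K)-f(x_*)\le\frac{9R_0^2}{4FW_K}\le\frac{9R_0^2}{4F}\,\min\left\{\left(1-\frac{\mu F}{2}\right)^K,\ \frac1{K+1}\right\}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~2.5]{danilova}. The last two conditions in \eqref{eq:cond} are the ones assumed there, including the dependence of $B$ on $K$. The remaining assumption there is $2\mu\gamma_i\le(1-\beta)(1-\beta_i)$ for all $i$. Dividing it by $1-\beta_i$ and averaging over $i$ gives our first condition. The weights and the averaged point are the same,\footnote{The formula for $\overline x_K$ is misprinted in \cite{danilova}. Ours is the one used in its proof.} and the constant there is $4$.

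The proof uses the last two conditions in \eqref{eq:cond} only to check that $LT\le7/9$. This allows a simpler stepsize rule.

\begin{corollary}\label{cor:cvx}
Let $f$ be as in Theorem~\ref{thm:cvx} and let $\gamma_i\equiv\gamma$, so that $\tau=S/F$ does not depend on $\gamma$. Choose $\gamma$ so that $F=\min\{\frac1{5\tau L},\frac{1-\beta}{2\mu}\}$, omitting the second entry if $\mu=0$. Then \eqref{eq:main} holds for all $K\ge0$. In particular, $f(\overline x_K)-f(x_*)\le\varepsilon$ as soon as
\[
K\ge\frac{45\,\tau LR_0^2}{4\varepsilon}\quad\text{if }\mu=0,\qquad\quad K\ge\max\left\{\frac{10\,\tau L}{\mu},\frac4{1-\beta}\right\}\ln\frac{9R_0^2}{4F\varepsilon}\quad\text{if }\mu>0.
\]
\end{corollary}

In \cite[Corollary~2.6]{danilova} the role of $\tau$ is played by $1+\sqrt{(\tau-1)/(1-\beta)}$. That quantity is at least $\tau$, because $1\le\tau\le1/(1-\beta)$.

\section{Conclusion}

Once the virtual sequence depends on the contraction factor, \algname{AggHB} can be analyzed almost like gradient descent. The only difference is that the stepsize splits into two numbers: $c_0$ measures the progress per step, and $T$ has to be small compared with $1/L$. The non-convex, convex and strongly convex guarantees of \cite{danilova} all follow from the resulting inequality \eqref{eq:key}.

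\appendix

\section{Missing Proofs from Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:key}}

By \eqref{eq:comb}, either hypothesis gives $\varphi(z_k)\le\rho\varphi(y_k)+(1-\rho)\varphi(x_k)$. By \eqref{eq:virtual} and smoothness, $\|\nabla\varphi(z_k)-\nabla\varphi(x_k)\|\le M\sum_{j=1}^kc_j\|g_{k-j}\|$. So \eqref{eq:descent}, applied to the step $y_{k+1}=z_k-c_0g_k$, yields
\begin{align*}
\varphi(y_{k+1})\le{}&\rho\varphi(y_k)+(1-\rho)\varphi(x_k)-c_0\langle\nabla\varphi(x_k),g_k\rangle\\
&+\frac{Mc_0}{2}\Big(c_0\|g_k\|^2+2\sum_{j=1}^kc_j\|g_k\|\,\|g_{k-j}\|\Big).
\end{align*}
Multiply by $w_k$ and sum over $k=0,\dots,K$. The terms containing $y$ telescope:
\[
\sum_{k=0}^Kw_k\big(\rho\varphi(y_k)-\varphi(y_{k+1})\big)=\varphi(x_0)-w_K\varphi(y_{K+1})\le\varphi(x_0).
\]
Since $w_k=\rho^{-j/2}\sqrt{w_kw_{k-j}}$, the Cauchy--Schwarz inequality gives, for $1\le j\le K$,
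\[
\sum_{k=j}^Kw_k\|g_k\|\,\|g_{k-j}\|\le\rho^{-j/2}\sum_{k=0}^Kw_k\|g_k\|^2 .
\]
Thus the terms on the second line of the first display contribute at most $\frac{Mc_0T}{2}\sum_{k=0}^Kw_k\|g_k\|^2$. Dividing by $c_0$ gives \eqref{eq:key}.\qed

\subsection{Proof of Theorem~\ref{thm:noncvx}}

Apply Lemma~\ref{lem:key} with $\varphi=f-f_{\inf}$, $M=L$ and $\rho=1$. Then $w_k=1$, $c_0=F$ and $T/2\le\sum_{j\ge0}c_j=S$. So \eqref{eq:key} gives $(1-LS)\sum_{k=0}^K\|g_k\|^2\le\Delta_0/F$.\qed

\subsection{Proof of Corollary~\ref{cor:noncvx}}

Since $DE\ge C=mS$, we have $0<\eta\le1-L^2S^2\le2(1-LS)$. Also $A\le F$. Hence Theorem~\ref{thm:noncvx} applies, and the right-hand side of \eqref{eq:noncvx} is at most $2\Delta_0/(A\eta)$. The left-hand side is at least $K\min_{1\le k\le K}\|\nabla f(x_k)\|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:cvx}}

Let $\rho=1-\mu F/2$. We first estimate the constants \eqref{eq:const}. The first condition in \eqref{eq:cond} says that $1-\rho\le(1-\beta)/4$. Therefore $\rho>\beta$ and, for every $i$,
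\begin{equation}\label{eq:gap}
1-\beta_i\ \ge\ 1-\beta_i/\rho\ \ge\ \rho-\beta_i\ \ge\ \tfrac34(1-\beta_i).
\end{equation}
This gives $F\le c_0\le\frac43F$ and $\sum_{j=1}^Kc_j\le\frac43B$. By the Cauchy--Schwarz inequality and $c_j\le\beta^jc_0$,
\[
\Big(\sum_{j=1}^Kc_j\rho^{-j/2}\Big)^2\le\Big(\sum_{j=1}^Kc_j\Big)\Big(\sum_{j=1}^Kc_j\rho^{-j}\Big)\le\frac{4B}{3}\cdot\frac{c_0}{1-\beta/\rho}\le\Big(\frac43\Big)^3\frac{BF}{1-\beta}\le\Big(\frac2{9L}\Big)^2 .
\]
Hence $LT\le\frac13+\frac49=\frac79$.

Now apply Lemma~\ref{lem:key} with $\varphi(x)=\frac12\|x-x_*\|^2$ and $M=1$. Since $(1-\rho)/c_0\le\mu$, inequalities \eqref{eq:sc} and \eqref{eq:grad} show that the $k$-th bracket in \eqref{eq:key} is at least $(1-LT)(f(x_k)-f(x_*))$. Therefore
\[
\frac29\sum_{k=0}^Kw_k\big(f(x_k)-f(x_*)\big)\le\frac{R_0^2}{2c_0}\le\frac{R_0^2}{2F}.
\]
Convexity of $f$ gives the first inequality in \eqref{eq:main}. The second holds because $W_K\ge\max\{\rho^{-K},K+1\}$.\qed

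\subsection{Proof of Corollary~\ref{cor:cvx}}

The first condition in \eqref{eq:cond} holds, and so do \eqref{eq:gap} and $c_0\ge F$. Since $LS=\tau LF\le1/5$,
\[
LT\le2L\sum_{j\ge0}c_j\rho^{-j}=\frac{2L}m\sum_{i=1}^m\frac{\gamma_i}{(1-\beta_i/\rho)^2}\le\frac{32}{9}LS\le\frac{32}{45}<\frac79 .
\]
The second paragraph of the preceding proof now gives \eqref{eq:main}. The iteration counts follow by substituting $F$ and using $(1-\mu F/2)^K\le e^{-\mu FK/2}$.\qed

\end{document}
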